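\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\elim}{\mathit{elim}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Bidiagonalization by Parallel Eliminations\\ Takes $\Theta(n\log^* n)$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of parallel steps needed to bring a dense matrix to bidiagonal form by Givens rotations, or a dense tiled matrix to band bidiagonal form by pairwise tile eliminations. The model is the classical one for parallel QR factorization. A step rotates disjoint pairs of rows, or disjoint pairs of columns. Each rotation annihilates one entry and otherwise gives both lines the union of their nonzero patterns. Nothing is assumed about the pairs or about the order of the eliminations, and zeros may be filled in and recreated at will. We prove that in this model the optimum for a $p\times q$ matrix, $p\ge q\ge2$, is $\Theta(q\log^*q+\log p)$ steps. Thus an $n\times n$ matrix, whose QR factorization takes about $2n$ steps, cannot be bidiagonalized in $O(n)$ steps. The lower bound holds for every target pattern with $O(n)$ nonzeros. It comes from a trade-off: a scheme with $Kn$ steps needs $\Omega(n^2(\log^*n-\log^*K-O(1)))$ rotations. The proof tracks the dimension of the set of products of many matrices having the current pattern.
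\end{abstract}

\section{Introduction}

Most dense singular value solvers begin with an orthogonal reduction to bidiagonal form~\cite{GK}. This reduction looks much like a QR factorization, but it has resisted parallelization. With disjoint rotations applied simultaneously, the QR factorization of an $n\times n$ matrix takes about $2n$ steps, because the work on successive columns can be pipelined~\cite{SK,CMR}. The standard parallel two-sided reductions take $\Theta(n\log n)$ steps~\cite{BB,Schreiber}. Brent~\cite{Brent} asked whether the logarithmic loss can be avoided.

Faverge, Langou, Robert and Dongarra~\cite{FLRD} examined the question for matrices of $p\times q$ tiles. They observed that a QR step cannot overlap with the LQ step that follows it. They deduced that binomial trees, with a critical path of length $\Theta(q\log p)$, are optimal among the algorithms that alternate such steps. Their R-bidiagonalization needs about $12q\log_2q$ time units when $p=o(q^2)$.

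This leaves open what can be done by algorithms of other kinds. An algorithm could chase bulges in either direction, start in the middle of the matrix, fill in zeros on purpose, or pass through sparse forms that are not banded. We determine the optimum over all of them, up to a constant factor. Here $\log^*x$ is the number of times that $\log_2$ must be applied to $x$ to reach a value at most $1$. The contributions are as follows.

\begin{itemize}
\item Every scheme of parallel eliminations that takes a full $n\times n$ pattern to a pattern with $O(n)$ nonzeros has $\Omega(n\log^*n)$ steps. This is the main result. It separates one-sided from two-sided orthogonal reductions, and it also applies to symmetric tridiagonalization.

\item More precisely, a scheme with at most $Kn$ steps that leaves at most $an$ nonzeros performs $\Omega(n^2(\log^*n-\log^*(Ka)-O(1)))$ eliminations (Theorem~\ref{th.tradeoff}). Shortening the critical path therefore forces extra eliminations.

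\item Successive band reduction with suitable bandwidths matches these bounds (Theorem~\ref{th.upper}). The optimum for a $p\times q$ matrix is $\Theta(q\log^*q+\log p)$ steps (Theorem~\ref{th.main}). This construction is a short combination of known techniques.
\end{itemize}

The lower bounds concern the model of Section~\ref{sec.model}. In it the matrix is updated in place, a zero counts only if an elimination created it and later fill spared it, and time is counted in parallel steps. Within this model, Brent's logarithmic loss can be reduced to $\log^*n$ and no further. The task graphs of~\cite{FLRD} permit one additional kind of overlap, and Section~\ref{sec.comments} says which of their executions are covered.

Section~\ref{sec.related} reviews earlier work. Section~\ref{sec.algos} defines the model and gives the upper bound. Section~\ref{sec.cp} proves the lower bound, and Section~\ref{sec.conclusion} lists open questions.

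\section{Related Work}\label{sec.related}

{\bf Parallel QR factorization.}
Steps of disjoint rotations were studied by Sameh and Kuck~\cite{SK} and by Modi and Clarke~\cite{MC}. Cosnard, Muller and Robert~\cite{CMR} proved that the greedy scheme is optimal, and that it takes $2q+o(q)$ steps when $p=o(q^2)$. Bouwmeester et al.~\cite{BJLR} carried this analysis over to tile kernels.

\medskip\noindent{\bf Two-sided reductions.}
Boja\'nczyk and Brent~\cite{BB} tridiagonalize a symmetric matrix in time $O(n\log n)$ on a mesh. Schreiber~\cite{Schreiber} obtains the same order for bidiagonalization on a systolic array, and it reappears in recent work on photonic meshes~\cite{FSS}. The closest lower bound is the optimality theorem of~\cite{FLRD} for alternating QR and LQ steps. We know of no published superlinear lower bound for schemes that may refill zeros.

\medskip\noindent{\bf Successive band reduction.}
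Reducing the bandwidth in stages, with pipelined bulge chasing, is due to Lang~\cite{Lang} and to Bischof, Lang and Sun~\cite{BLS}. It has been used to save communication in~\cite{BDD,SBDH}. Section~\ref{sec.band} is their procedure with a greedy factorization of each panel.

\medskip\noindent{\bf Communication lower bounds.}
The bounds of~\cite{BDHS,EILR} cover bidiagonalization, but they measure data movement rather than depth. They apply to given algorithms, or under an assumption that zeros are preserved.

\medskip\noindent{\bf Tools.}
The rank of the differential of a product map is the usual way to count the structured factors needed to represent a generic matrix~\cite{Ye,JK}. We use it as a potential along an algorithm. The labelings of Section~\ref{sec.labels} are cuts in a time-expanded network, in the sense of Ford and Fulkerson~\cite{FF}. We also use Menger's theorem, the standard degeneration of a subspace under diagonal scaling, and the row-by-column counting familiar from product codes.

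\section{Tiled Bidiagonalization Algorithms}\label{sec.algos}

\subsection{Eliminations and steps}\label{sec.model}

The entries of the matrix may be scalars or square tiles. A \emph{line} is a row or a column. The \emph{pattern} is the bipartite graph $G$ on the lines that has an edge for each entry not known to be zero. We write $N(v)$ for the set of neighbors of $v$, and $N(X)$ for the union of these sets over $v\in X$.

Let $i,j$ be two rows and $k$ a column, or let $i,j$ be two columns and $k$ a row. The \emph{elimination} $\elim(i,j;k)$ rotates $i$ and $j$ so as to annihilate the entry $jk$. We call $k$ its \emph{panel}. Its effect on the pattern is
\[
N(i)\leftarrow N(i)\cup N(j),\qquad N(j)\leftarrow \bigl(N(i)\cup N(j)\bigr)\setminus\{k\},
\]
where the right-hand sides refer to the old pattern.

A \emph{step} is a set of eliminations on pairwise disjoint pairs, which are all rows or all columns. A \emph{scheme} is a sequence of steps. Lines may be permuted at no cost. We also allow rotations that annihilate nothing, such as those that introduce a shift, and count them as eliminations. With the tile kernels of~\cite{FLRD} and unbounded resources, a step takes a bounded time.

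\subsection{QR factorization}

The following bound for the greedy scheme is well known~\cite{MC,CMR}. We include a proof for completeness.

\begin{lemma}\label{lem.qr}
An $m\times d$ block can be made upper triangular with $O(d+\log m)$ steps and at most $md$ eliminations.
\end{lemma}

\begin{proof}
Let $c_j$ be the number of rows whose first $j$ entries, and no more, have been annihilated. In each step, for each $j<d$, form $\lfloor c_j/2\rfloor$ pairs of these rows and annihilate entry $j+1$ in one row of each pair. The quantity $\sum_{j<d}2^{-j}\max(c_j-1,0)$ starts below $m$, and each step multiplies it by at most $3/4$. Once it is below $2^{-d}$, we have $c_j\le1$ for all $j<d$. Sorting the rows then gives a triangle.
\end{proof}

\subsection{Band reduction}\label{sec.band}

A matrix has \emph{bandwidth} $b$ if its nonzeros $(i,j)$ satisfy $0\le j-i\le b$.

\begin{lemma}\label{lem.band}
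For $1\le d\le b\le n$, an $n\times n$ matrix of bandwidth $b$ can be reduced to bandwidth $d$ with $O(\frac nd(d+\log b))$ steps and $O(n^2)$ eliminations.
\end{lemma}

\begin{proof}
We perform sweeps $m=0,1,\dots$ Sweep $m$ uses the index blocks
\[
B_0=(md,\;md+d],\qquad B_\ell=(md+d+(\ell-1)b,\;md+d+\ell b]\quad(\ell\ge1),
\]
clipped to $[1,n]$. Let $B'_\ell$ consist of the first $d$ indices of $B_\ell$. The following holds before sweep $m$: the first $md$ rows have bandwidth $d$, the block $B_0\times B_0$ is upper triangular, and the rows in $B_\ell$ vanish outside the columns $B_\ell\cup B_{\ell+1}$.

For $\ell=1,2,\dots$, task $(m,\ell)$ rotates the columns $B_\ell$ to make $B'_{\ell-1}\times B_\ell$ lower triangular. It then rotates the rows $B_\ell$ to make $B_\ell\times B'_\ell$ upper triangular. Later tasks of the sweep preserve these zeros. The next sweep has the blocks $B'_1$ and $(B_\ell\setminus B'_\ell)\cup B'_{\ell+1}$, and the invariant holds for them.

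Task $(m,\ell)$ touches only entries whose two indices lie in the window $(md+d+(\ell-2)b,\;md+d+(\ell+1)b]$. Run it in time slot $4m+\ell$. If $m<m'$ and $4m'+\ell'\le4m+\ell$, then the windows of $(m,\ell)$ and $(m',\ell')$ are disjoint, because $d\le b$. So the result is that of the sequential order. There are $O(n/d)$ slots, each of $O(d+\log b)$ steps by Lemma~\ref{lem.qr}. There are $O(n^2/(bd))$ tasks, each with at most $2bd$ eliminations.
\end{proof}

Start with a QR factorization, which gives a $q\times q$ matrix of bandwidth $q$. Then apply Lemma~\ref{lem.band} repeatedly with $d=\lceil\log_2b\rceil$. Each stage takes $O(q)$ steps. We may also stop as soon as $b\le2^K$ and finish with $d=1$, in $O(Kq)$ steps. This proves the following.

\begin{theorem}\label{th.upper}
A $p\times q$ matrix, $p\ge q\ge2$, can be bidiagonalized in $O(q\log^*q+\log p)$ steps. For $\log^*n\le K\le n$, an $n\times n$ matrix can be bidiagonalized in $O(Kn)$ steps with $O(n^2(1+\log^*n-\log^*K))$ eliminations.
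\end{theorem}

\section{Critical paths}\label{sec.cp}

For each integer $L$ we define a potential $\delta_L$ on patterns. It starts at $n^2$, it is at most $2L$ times the number of nonzeros, and an elimination lowers it by at most $2$. So each scale $L$ costs $\Omega(n^2)$ eliminations.

The difficulty is to show that a fast scheme cannot pay for many scales with the same eliminations. We prove that, while $\delta_L$ is large, a fast scheme cannot split the pattern along a small set of lines (Lemma~\ref{lem.lag}). In the absence of such a split, the potential at the next scale is still almost intact (Lemma~\ref{lem.amplify}).

\subsection{Conventions}

The elimination $\elim(i,j;k)$ is \emph{proper} if $k$ is adjacent to both $i$ and $j$.

\begin{lemma}\label{lem.proper}
Suppose that a scheme transforms $G_0$ into $G_T$, and let $H_0$ be a subgraph of $G_0$. Then a scheme of proper eliminations, with no more steps and no more eliminations, transforms $H_0$ into a graph isomorphic to a subgraph of $G_T$.
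\end{lemma}

\begin{proof}
Regard the missing lines as isolated lines of $H_0$, and maintain a copy of the current $H$ inside the current $G$. If $\elim(i,j;k)$ is proper for this copy, apply it. If the copy contains $jk$ but not $ik$, exchange the positions of its lines $i$ and $j$. In all other cases do nothing. The inclusion is preserved, and isolated lines never take part in a proper elimination.
\end{proof}

From now on the matrix is $n\times n$, the pattern $G_0$ is complete, all eliminations are proper, and $G_t$ is the pattern after step $t$. When an elimination acts on $G$, we write $G^+$ for the graph in which $i$ and $j$ both have the neighbors $N(i)\cup N(j)$. The result is $G'=G^+-jk$.

Every pattern reached has a perfect matching. Indeed, if a matching of $G$ uses $jk$, exchanging the partners of $i$ and $j$ gives a matching of $G'$. We fix one in each pattern and call the partner of a line its \emph{mate}. In particular $|N(X)|\ge|X|$ for every set $X$ of lines.

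The \emph{boundary} $\partial X$ is the set of lines of $X$ that have a neighbor outside $X$. Put $\eps=10^{-5}$ and $\gamma=10^{-3}$. An \emph{$s$-cut} is a set $P$ of lines with
\[
n\le|P|\le(2-\eps)n\qquad\text{and}\qquad|\partial P|\le s .
\]
All constants in $O(\cdot)$ are absolute.

\subsection{A potential}

Let $A=(A_1,\dots,A_{2L})$ be a tuple of real $n\times n$ matrices supported on $G$. Put $M_\ell=A_\ell$ for odd $\ell$, $M_\ell=A_\ell^T$ for even $\ell$, and
\[
\Pi(A)=M_1M_2\cdots M_{2L}.
\]
For a set $E$ of edges of $G$, let $\rk_L(G,E)$ be the maximum over $A$ of
\[
\dim\operatorname{span}\Bigl\{\frac{\partial\Pi}{\partial A_\ell(e)}(A)\;:\;e\in E,\ 1\le\ell\le2L\Bigr\}.
\]
The maximum is attained for generic $A$. Let $\delta_L(G)$ be its value when $E$ is the set of all edges. This is the dimension of the set of products $\Pi(A)$.

\begin{lemma}\label{lem.rank}
\begin{itemize}
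\item[(a)] $\rk_L(G,E)$ is nondecreasing in $G$ and in $E$, subadditive in $E$, and at most $2L|E|$. Also $\delta_L(G_0)=n^2$.
\item[(b)] Consider $\elim(i,j;k)$ and a set $E$ of edges of $G^+$ that contains $ix$ if and only if it contains $jx$. If $jk\notin E$, then $\rk_L(G^+,E)\le\rk_L(G',E)$. If $E$ contains all edges at $i$ and $j$, then $\rk_L(G^+,E)\le\rk_L(G',E-jk)+2$. In particular $\delta_L(G')\ge\delta_L(G)-2$.
\item[(c)] If every edge of $E$ has both ends in $X$, then $\rk_L(G,E)\le(|X|/2+2L|\partial X|)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the definition.

(b) Take $A$ generic on $G^+$. Consider each product $M_\ell M_{\ell+1}$ whose inner index runs over the side of $i$ and $j$. Put $c=(M_\ell(k,i),M_\ell(k,j))$ and $a=(M_{\ell+1}(i,k),M_{\ell+1}(j,k))^T$, so that $ca\ne0$. Let $g$ act on the coordinates $i,j$ as
\[
\begin{pmatrix}c_1&c_2\\-a_2&a_1\end{pmatrix}
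\]
and as the identity elsewhere. Replace the two factors by $M_\ell g^{-1}$ and $gM_{\ell+1}$. This turns $c$ into $(1,0)$ and $a$ into $(ca,0)^T$. If $i$ and $j$ are rows, also apply to the outer side of $M_1$, and of $M_{2L}$, the Givens rotation that annihilates the entry $jk$.

Each factor has been transformed once. The new tuple $A'$ is supported on $G'$, and all its entries $ik$ are nonzero. With the transformations held fixed, $A\mapsto A'$ is an invertible linear map that preserves the tuples supported on $E$. It multiplies $\Pi$ on each side by a fixed invertible matrix. So the spans associated with $E$ at $A$ and at $A'$ have the same dimension. This proves the first claim.

For the second claim, work at $A'$. For any matrix $H$, varying $M_{\ell+1}$ in the direction $HM_{\ell+1}$ has the same effect on $\Pi$ as varying $M_\ell$ in the direction $M_\ell H$. Take $H=e_je_i^T$. The first direction is supported on the edges at $j$ and has a nonzero entry $jk$. The second is supported on the edges at $i$. Hence $\partial\Pi/\partial A_{\ell+1}(jk)$ lies in the span associated with $E-jk$. Taking $H=e_ie_j^T$ gives the same for $\partial\Pi/\partial A_\ell(jk)$. Only the derivatives for the first and last factors can remain.

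(c) Put $f_\ell(u)=M_1\cdots M_\ell e_u$. Each derivative has the form $f_{\ell-1}(u)\,\tilde f^{\,T}$, where $u\in X$ and $\tilde f$ is the analogous vector built from the right. If $u\in X\setminus\partial X$ and $\ell\ge1$, then $f_\ell(u)$ is a combination of vectors $f_{\ell-1}(x)$ with $x\in X$. So all left vectors lie in the span of the $e_u$, for the rows $u\in X$, and of the $L|\partial X|$ vectors $f_\ell(z)$ with $z\in\partial X$ and $\ell<2L$. A row of $X\setminus\partial X$ has its mate in $X$, so $X$ has at most $(|X|+|\partial X|)/2$ rows. The right vectors satisfy the same bound.
\end{proof}

\subsection{Passing to the next scale}

The next lemma extracts a small boundary from a long sequence of sets. It is used twice.

\begin{lemma}\label{lem.sep}
Let $F_0,\dots,F_{2d}$ be sets of lines, and put $Z_y=N(F_{y-1})\setminus F_y$. Then $|F_{y-1}|\le|F_y|+|Z_y|$. If $\sum_y|Z_y|\le2n$, then for some $y<2d$ the set $X=F_y\cup F_{y+1}$ satisfies $|N(X)\setminus X|\le6n/d$.
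\end{lemma}

\begin{proof}
Put $u_y=|F_y|+|Z_y|-|F_{y-1}|$. It is nonnegative because $|N(F_{y-1})|\ge|F_{y-1}|$. Since $\sum u_y\le4n$, some even $y\le2d-2$ has $u_{y+1}+u_{y+2}+|Z_{y+1}|\le6n/d$.

We have $N(F_y)\setminus X\subseteq Z_{y+1}$. Moreover
\[
|N(F_{y+1})|\le|F_{y+1}|+u_{y+2}=|F_y|-|Z_{y+1}|+u_{y+1}+u_{y+2}.
\]
The set $N(F_{y+1})$ contains each line of $F_y$ whose mate is not in $Z_{y+1}$. So at most $u_{y+1}+u_{y+2}$ of its lines lie outside $F_y$.
\end{proof}

\begin{lemma}\label{lem.amplify}
Let $n\ge10^4$, $1\le s\le\eps n$ and $d=\lceil6n/s\rceil$. If $G$ has no $s$-cut and $\delta_L(G)\ge(1-\gamma)n^2$, then $\delta_{2L+d}(G)\ge(1-\gamma/2)n^2$.
\end{lemma}

\begin{proof}
\emph{Submatrices of a generic product.}
Let $Y$ be a generic product of $2d$ factors. It is invertible, because $G$ has a perfect matching. We claim that for all sets of rows $S,S'$,
\begin{equation}\label{eq.minors}
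\operatorname{rank}Y[S,S']\ge\min(|S|,|S'|)-\eps n .
\end{equation}
Form a network with layers $0,\dots,2d$, made alternately of the rows and the columns, and join consecutive layers as in $G$. Given vertex-disjoint paths from $S$ in layer $0$ to $S'$ in layer $2d$, set the entries on the paths to $1$ and all others to $0$. This shows that the generic rank is at least the number of paths.

If \eqref{eq.minors} fails, Menger's theorem gives a separating set of fewer than $\min(|S|,|S'|)-\eps n$ vertices. Let $F_y$ be the part of layer $y$ that is reachable from $S$ while avoiding this set. The set $F_{2d}$ is disjoint from $S'$. So the first assertion of Lemma~\ref{lem.sep} gives $\eps n\le|F_y|\le(1-\eps)n$ for all $y$. The second gives a set $X$ with $2\eps n\le|X|\le(2-2\eps)n$ and $|N(X)\setminus X|\le s$. Both $X\cup N(X)$ and the complement of $X$ have their boundary in $N(X)\setminus X$, and both have at most $(2-\eps)n$ lines. One of them has at least $n$ lines and is an $s$-cut, a contradiction.

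\emph{Reduction to coordinate subspaces.}
Let $\Pi$ be a generic product of $2L$ factors, and let $V$ be the span of its derivatives. Consider the product $\Pi Y\Pi$, with its two outer parts varied independently. After multiplication by $\Pi^{-1}$ on both sides, the span of its derivatives contains $V_1Y+YV_2$, where $V_1=\Pi^{-1}V$ and $V_2=V\Pi^{-1}$.

Scaling the two factors adjacent to $Y$ by diagonal matrices preserves their pattern, and conjugates $V_1$ and $V_2$ by these matrices. Conjugate by $\operatorname{diag}(\lambda^{2^u})_{u=1}^n$ and let $\lambda\to\infty$. The differences $2^u-2^v$, $u\ne v$, are distinct. So each $V_\nu$ tends to a subspace of the same dimension that is spanned by diagonal matrices and by matrix units $e_ue_v^T$, with $(u,v)$ in a set $\Gamma_\nu$. Each $\Gamma_\nu$ omits at most $\gamma n^2+n\le1.1\gamma n^2$ pairs. The dimension of a sum cannot increase in the limit. Hence $n^2-\delta_{2L+d}(G)$ is at most the dimension of the space of matrices $H$ such that
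\[
(HY^T)_{uv}=0\quad\text{for }(u,v)\in\Gamma_1,\qquad (Y^TH)_{uv}=0\quad\text{for }(u,v)\in\Gamma_2 .
\]

\emph{Counting.}
Call row $u$ of $H$ \emph{good} if $\Gamma_1$ omits at most $n/10$ pairs $(u,v)$. Define good columns in the same way with $\Gamma_2$. At most $11\gamma n$ rows and $11\gamma n$ columns are not good. By \eqref{eq.minors}, a good row or column that vanishes at $n/10$ or more given positions lies in a space of dimension at most $\eps n$.

At least $n/2$ rows have at most $2.2\gamma n$ omitted pairs, and each of them lies in a space of dimension at most $2.2\gamma n$. We impose linear conditions that make the following parts of $H$ vanish in turn: $\lceil n/10\rceil$ of these rows, all good columns, all good rows, and the remaining entries. The number of conditions is at most
\[
\bigl(0.11\cdot2.2\gamma+2\eps+(11\gamma)^2\bigr)n^2<\gamma n^2/2 .\qedhere
\]
\end{proof}

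\subsection{Labelings}\label{sec.labels}

We now introduce a quantity that records the presence of a cut and that can be followed backward in time.

A \emph{labeling} $I$ gives each line $v$ a finite set $I(v)\subset\Z$. We also view it as a set of pairs $(v,y)$, and intervals are intervals of integers. A pair $(v,y)\in I$ is a \emph{toll} if $y-1\notin I(x)$ for some neighbor $x$ of $v$. Let $Z_y$ be the set of lines with a toll at $y$, and put
\[
\cost_G(I)=\sum_y|Z_y|,\qquad \rho_G(I)=\min_{\tilde I\supseteq I}\cost_G(\tilde I).
\]
For intuition, think of a Krylov sequence in which coordinate $v$ of vector $y$ depends on the coordinates $N(v)$ of vector $y-1$. To make the sequence vanish on $I$, it is enough to make it vanish at the tolls.

\begin{lemma}\label{lem.labels}
\begin{itemize}
\item[(a)] $\cost_G(P\times[-r,r])\le|P|+2r|\partial P|$.
\item[(b)] If $0\in I(v)$ for every line $v$, then $\cost_G(I)\ge2n$.
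\item[(c)] Let $\Delta\ge1$ and $r\ge2\Delta$. Every set $P_0$ of lines is contained in a set $P$ with $|\partial P|\le6n/\Delta$ and
\[
\rho_G(P\times[-r+2\Delta,r-2\Delta])\le\rho_G(P_0\times[-r,r]).
\]
\item[(d)] Deleting the integers $y,y+1$ and renumbering the others consecutively lowers the cost by at least $|Z_y\cap Z_{y+2}|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U_y$ be the set of lines whose label contains $y$, and let $F_y$ be its complement. Then $Z_y=N(F_{y-1})\setminus F_y$.

(a) A line of $P\setminus\partial P$ has a toll only at $-r$.

(b) A line of $U_y\setminus Z_y$ has its mate in $U_{y-1}$, so $|U_y|\le|U_{y-1}|+|Z_y|$. Sum over $y\le0$.

(c) The cost is $|I|$ minus the number of pairs $(v,y)$ for which $I$ contains $(v,y)$ and all of $N(v)\times\{y-1\}$. Hence it is submodular:
\[
\cost(I\cup I')+\cost(I\cap I')\le\cost(I)+\cost(I').
\]
Let $I_0$ be a cheapest labeling containing $P_0\times[0,2\Delta]$. Its cost is at most $2n$, by (a) applied to the set of all lines. Apply Lemma~\ref{lem.sep} to its sets $F_0,\dots,F_{2\Delta}$, and let $P=U_y\cap U_{y+1}$ be the complement of the resulting set $X$. Then $P\supseteq P_0$ and $|\partial P|\le6n/\Delta$.

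Let $I$ contain $P_0\times[-r,r]$, and let $I_z$ be the translate of $I_0$ by $z\in[-r,r-2\Delta]$. The labeling $I\cap I_z$ contains $P_0\times[z,z+2\Delta]$, so it costs at least as much as $I_z$. Therefore $\cost(I\cup I_z)\le\cost(I)$. Adding all these translates in turn gives a labeling that contains $P\times[-r+2\Delta,r-2\Delta]$ and costs no more than $I$.

(d) The sets $Z_y$, $Z_{y+1}$, $Z_{y+2}$ are replaced by the single set $U_{y+2}\cap N(F_{y-1})$. Let $v$ belong to it. If $v\in U_y$, then $v\in Z_y$. Otherwise, either the mate of $v$ is in $F_{y+1}$ and $v\in Z_{y+2}$, or that mate is in $Z_{y+1}$. So the new set has at most $|Z_y\cup Z_{y+2}|+|Z_{y+1}|$ elements.
\end{proof}

Suppose that $\elim(i,j;k)$ transforms $G$ into $G'$, and let $I'$ be a labeling. Put $Q=\bigcap_{x\in N_{G'}(j)}(I'(x)+1)$. The \emph{pull-back} $I$ of $I'$ is defined by
\begin{equation}\label{eq.pull}
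I(i)=I(j)=I'(i)\cap\bigl(I'(j)\cup Q\bigr),\qquad I(k)=I'(k)\cup\bigl((I'(i)\cap Q)-1\bigr),
\end{equation}
with all other labels unchanged.

\begin{lemma}\label{lem.pull}
$\cost_G(I)\le\cost_{G'}(I')$ and $\rho_G(I)\le\rho_{G'}(I')$.
\end{lemma}

\begin{proof}
Removing edges creates no toll, so it suffices to bound $\cost_{G^+}(I)$. Write $W=I(i)=I(j)$. Since $W\supseteq I'(i)\cap I'(j)$ and $I(k)\supseteq I'(k)$, no line other than $i,j,k$ gains a toll. Put
\[
\alpha=|W\setminus Q|,\qquad\beta=|I'(i)\setminus W|,\qquad\eta=|I(k)\setminus I'(k)|.
\]
We have $W\cap Q=I'(i)\cap Q\subseteq I(k)+1$. So in the new labeling $i$ and $j$ have $\alpha$ tolls each. The line $k$ gains at most $\beta+\eta$ tolls.

In the old labeling, $j$ has $|I'(j)\setminus Q|\ge\alpha$ tolls. The number of tolls of $i$ is
\[
|I'(i)\setminus Q|+|(I'(i)\cap Q)\setminus(I'(k)+1)|=\alpha+\beta+\eta .
\]
This proves the first inequality. The second follows because \eqref{eq.pull} is monotone in $I'$.
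\end{proof}

\subsection{Dense parts move slowly}

This is where the limited parallelism of a step is used. A line with many neighbors needs many steps to lose them. We show that, as a result, a height function cannot drift quickly while $\delta_L$ is large.

A \emph{node} is a pair $(v,t)$ made of a line and a time. The \emph{children} of $(v,t-1)$ are $(v,t)$ and, if step $t$ rotates $v$ with $v'$, also $(v',t)$. A node counts among its own ancestors and descendants. A \emph{height function of width $w$} on $[t_0,t_1]$ gives each node of this period a height in $\Z\cup\{-\infty\}$, subject to two conditions.
\begin{itemize}
\item[(H1)] Every node before time $t_1$ has a child whose height is not greater than its own.
\item[(H2)] For all $t$ and $y\in\Z$, let $\Lambda_t(y)$ be the set of lines that, at time $t$, have height at least $y+2$ and a neighbor of height at most $y$. Then $|\Lambda_t(y)|\le w$.
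\end{itemize}

\begin{lemma}\label{lem.slow}
Let $\Delta,\tau,w$ be positive integers with $\Delta\le n\le w\Delta$, and let $\sigma=t_1-t_0\le n/10$ satisfy $3\lceil\sigma/\tau\rceil\le\Delta$. Consider a height function of width $w$ on $[t_0,t_1]$ and an integer $y_0$. Suppose that at least $n$ lines have height at most $y_0$ at time $t_0$, and that at least $n$ lines have height greater than $y_0+2\Delta$ at time $t_1$. Then
\[
\delta_L(G_{t_0})\le0.6\,n^2+O(32^\tau w^2nL).
\]
\end{lemma}

\begin{proof}
We may assume $wL\le n$, since otherwise the bound is trivial. Let $E_t(y)$ be the set of edges of $G_t$ that have an end of height at most $y$. Divide the period into $\lceil\sigma/\tau\rceil$ \emph{epochs} of at most $\tau$ steps. We first fix an integer $y$ and an epoch $[t',t'']$, and consider only the nodes of this epoch.

\emph{Heavy lines.}
Call $u$ \emph{heavy} if it has at least $B=2w4^\tau$ neighbors at time $t'$. Follow the set of lines adjacent to all current descendants of $u$. Steps on the side of $u$ remove from this set only the panels of the eliminations that rotate descendants, fewer than $2^\tau$ lines in all. A step on the other side at most halves the set, because the line $i$ of each elimination inherits the neighbors of both rotated lines. So at time $t''$ the set has at least $B/2^\tau-2^\tau>w$ elements.

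Suppose that $u$ is heavy and has height at most $y+1$ at time $t'$. By (H1), some descendant at time $t''$ has height at most $y+1$. By (H2), some common neighbor of all these descendants has height at most $y+2$. Hence
\begin{equation}\label{eq.heavy}
\text{each descendant of $u$ at time $t''$ has height at most $y+3$ or lies in $\Lambda_{t''}(y+2)$.}
\end{equation}

\emph{Low and special nodes.}
A node is \emph{low} if its height is at most $y-1$. The node $(v,t)$ is \emph{special} if one of the following holds:
\begin{itemize}
\item its height is $y$ or $y+1$;
\item $v\in\Lambda_t(y)$;
\item $t>t'$, and step $t$ rotates $v$ in a pair one of whose lines has its mate in $\Lambda_t(y-1)$.
\end{itemize}
Let $\chi$ be the number of special nodes. Both ends of an edge of $E_t(y)$ are low or special.

Every child of a low node is also low or special. If the line is not rotated, this is (H1). If it is rotated by $\elim(i,j;k)$ in step $t$, one child is low by (H1), and the mate $x$ of $j$ is adjacent in $G_t$ to both children. If $x$ has height at most $y$, both children are ends of edges of $E_t(y)$. Otherwise $x\in\Lambda_t(y-1)$ and both are special.

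Call a node \emph{calm} if all its descendants are low. Call it \emph{tainted} if it is an ancestor or a descendant of a special node. There are at most $2^{\tau+2}\chi$ tainted nodes. The previous paragraph shows that
\begin{equation}\label{eq.calm}
\text{every descendant of a low or special node is calm or tainted.}
\end{equation}

\emph{Marking edges.}
Mark the edges of $E_{t'}(y)$. For each elimination $\elim(i,j;k)$ of the epoch, say in step $t$, proceed as follows.
\begin{enumerate}
\item Pass to $G^+$, and mark both $ix$ and $jx$ whenever one of them is marked.
\item If $(i,t)$ and $(j,t)$ are calm, mark all edges at $i$ and $j$. Otherwise unmark $ik$ and $jk$.
\item Delete $jk$.
\end{enumerate}
At time $t''$, unmark the edges outside $E_{t''}(y+3)$. Let $\nu$ be the number of times that a marked edge is unmarked, and let $R$ be the number of eliminations in the epoch. Lemma~\ref{lem.rank}(a,b) gives
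\begin{equation}\label{eq.epoch}
\rk_L(G_{t'},E_{t'}(y))\le\rk_L(G_{t''},E_{t''}(y+3))+2R+2L\nu .
\end{equation}

We now bound $\nu$. Every marked edge is obtained, by passing to descendants of its ends, from an edge of $E_{t'}(y)$ or from an edge with a calm end. By \eqref{eq.calm}, both its ends are calm or tainted. Suppose that rule 2 unmarks an edge in step $t$. Then one of $(i,t-1)$, $(j,t-1)$ is an end of a marked edge. It is not calm, since otherwise both its children would be calm, so it is tainted. Rule 2 therefore contributes at most $2^{\tau+3}\chi$ to $\nu$.

An edge unmarked at time $t''$ has both ends of height greater than $y+3$. So it comes from an edge of $E_{t'}(y)$ whose two ends are tainted. At most $2^{\tau+2}\chi B$ such initial edges have an end that is not heavy, and each gives rise to at most $2^\tau$ edges.

Suppose instead that both initial ends are heavy. Each has height at most $y+1$ or lies in $\Lambda_{t'}(y)$. By \eqref{eq.heavy}, each final end lies in $\Lambda_{t''}(y+2)$ or descends from $\Lambda_{t'}(y)$. There are at most $(w+2^\tau w)^2$ such edges. Altogether
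\[
\nu=O\bigl(16^\tau w(\chi+w)\bigr).
\]

\emph{Choice of the threshold.}
Choose $y$ uniformly in $[y_0+1,y_0+\Delta]$. Use the thresholds $y,y+3,y+6,\dots$ in the successive epochs, and let $y'=y+3\lceil\sigma/\tau\rceil\le y_0+2\Delta$. In each epoch the mean of $\chi$ is at most $(\tau+1)(4n/\Delta+3w)\le7(\tau+1)w$. There are at most $n$ epochs, so the mean of the sum of all $\nu$ is $O(32^\tau w^2n)$.

The mean number of lines of height $y+1$ at time $t_0$ is at most $2n/\Delta\le2w$. The same holds for the height $y'+1$ at time $t_1$. Fix $y$ for which each of these three quantities is at most four times its mean. The period has at most $\sigma n/2$ eliminations, so \eqref{eq.epoch} gives
\[
\rk_L(G_{t_0},E_{t_0}(y))\le\rk_L(G_{t_1},E_{t_1}(y'))+n^2/10+O(32^\tau w^2nL).
\]

The edges of $G_{t_0}$ outside $E_{t_0}(y)$ lie within the set of lines of height greater than $y$. This set has at most $n$ lines, and by (H2) its boundary has at most $9w$. The edges of $E_{t_1}(y')$ lie within $S\cup N(S)$, where $S$ is the set of lines of height at most $y'$ at time $t_1$. Here $|S|\le n$ and $|N(S)\setminus S|\le9w$. By Lemma~\ref{lem.rank}(c), each of these two edge sets has rank at most $(n/2+23Lw)^2=n^2/4+O(wnL)$. Subadditivity completes the proof.
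\end{proof}

\subsection{Cuts appear slowly}

\begin{lemma}\label{lem.lag}
There is a constant $C_1\ge1$ with the following property. Let $K\ge1$, let $s\ge1$ be an integer, and suppose that $n/L\ge2^{C_1Ks}$. If $T\le Kn$ and $\delta_L(G_t)\ge0.9\,n^2$ for all $t\le T$, then $G_T$ has no $s$-cut.
\end{lemma}

\begin{proof}
Put
\[
r_0=\Bigl\lfloor\frac{\eps n}{4s}\Bigr\rfloor,\quad
\sigma=\Bigl\lfloor\frac{r_0}8\Bigr\rfloor,\quad
J=\Bigl\lceil\frac{Kn}\sigma\Bigr\rceil,\quad
\Delta=\Bigl\lfloor\frac{r_0}{30J}\Bigr\rfloor,\quad
w=\Bigl\lceil\frac{10n^2}{\Delta^2}\Bigr\rceil,\quad
\tau=\Bigl\lceil\frac{6\sigma}\Delta\Bigr\rceil .
\]
For $C_1$ large we have $\Delta\ge7$, $J=O(Ks)$, $\tau=O(Ks)$ and $w=O(K^2s^4)$. These parameters satisfy the numerical hypotheses of Lemma~\ref{lem.slow} on any period of at most $\sigma$ steps. Since $32^\tau w^2=2^{O(Ks)}$, we can also choose $C_1$ so that the bound of that lemma is below $0.9\,n^2$.

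Let $\mathcal S(t,r)$ be the statement that $G_t$ has a set $P$ of lines with
\[
|P|\ge n,\qquad|\partial P|\le6n/\Delta,\qquad\rho_{G_t}(P\times[-r,r])<2n .
\]
An $s$-cut of $G_T$ gives $\mathcal S(T,r_0)$, by Lemma~\ref{lem.labels}(a).

On the other hand, $\mathcal S(0,r)$ is false for every $r\ge0$. In the complete pattern, a set of at least $n$ lines either contains all lines or has at least $n$ boundary lines. The first case is excluded by Lemma~\ref{lem.labels}(b), and the second by $\Delta\ge7$.

It therefore suffices to prove that
\begin{equation}\label{eq.period}
\mathcal S(t_1,r)\ \Longrightarrow\ \mathcal S(t_0,r-13\Delta)
\qquad\text{whenever }0<t_1-t_0\le\sigma\text{ and }r_0/2\le r\le r_0 .
\end{equation}
Indeed, at most $J$ applications lead from time $T$ to time $0$, and $13J\Delta<r_0/2$.

\emph{Following the labeling backward.}
Start at time $t_1$ with the labeling $P\times[-r,r]$. Its cost is at most $2n+12rn/\Delta\le5n^2/\Delta$. Pull it back through the steps $t_1,t_1-1,\dots,t_0+1$, one elimination at a time.

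At the start and after each step, perform \emph{contractions} for as long as some $y$ has $|Z_y\cap Z_{y+2}|>w/2$. A contraction deletes $y$ and $y+1$ as in Lemma~\ref{lem.labels}(d). It moves the larger integers down if $y\ge0$, and the smaller ones up otherwise. Let $I_t$ be the resulting labeling at time $t$, and let $\kappa_t$ be the number of contractions made so far. Pull-backs do not raise the cost, and each contraction lowers it by more than $5n^2/\Delta^2$. Hence $\kappa_t\le\Delta$.

Suppose that every label is empty or is an interval containing $[-m,m]$, with $m\ge2$. During the pull-back through one step, the nonempty labels on the side of the panels remain intervals containing $[-m,m-1]$. Those on the rotated side remain intervals containing $[-m+1,m]$. This follows from \eqref{eq.pull}, because $Q$ is empty or is an interval containing $[-m+1,m]$. A contraction only shortens the intervals, each by at most $2$.

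Since $r-\sigma-2\Delta\ge4$, every nonempty label is at all times an interval containing $[-4,4]$. Contractions shrink the labeling, so they do not raise $\rho$. With Lemma~\ref{lem.pull}, this gives $\rho_{G_{t_0}}(I_{t_0})<2n$.

\emph{The height function.}
The \emph{radius} of $(v,t)$ is the largest $m$ with $[-m,m]\subseteq I_t(v)$, or $-\infty$ if the label is empty. Give this node the height $\lfloor(\text{radius}+2\kappa_t)/4\rfloor$.

Condition (H1) holds because \eqref{eq.pull} gives $I(i)=I(j)\supseteq I'(i)\cap I'(j)$ and shrinks no other label, while the term $2\kappa_t$ compensates for the contractions.

For (H2), put $m=\max(4y+3-2\kappa_t,0)$. A line $v\in\Lambda_t(y)$ has radius at least $m+4$ and a neighbor of radius at most $m$. The label of this neighbor misses all integers above $m$, or all integers below $-m$. Thus $v\in Z_{m+2}\cap Z_{m+4}$ or $v\in Z_{-m-2}\cap Z_{-m}$. No contraction is possible in $I_t$, so $|\Lambda_t(y)|\le w$.

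\emph{Conclusion.}
At time $t_1$, the lines of $P$ have height at least $\lfloor r/4\rfloor$. Apply Lemma~\ref{lem.slow} with $y_0=\lfloor r/4\rfloor-2\Delta-1$. Its conclusion is false, because $\delta_L(G_{t_0})\ge0.9\,n^2$. So more than $n$ lines have height at least $\lfloor r/4\rfloor-2\Delta$ at time $t_0$.

These lines form a set $P_0$ whose radii are at least $r-3-10\Delta\ge r-11\Delta$. Therefore $\rho_{G_{t_0}}(P_0\times[-r+11\Delta,r-11\Delta])<2n$. Lemma~\ref{lem.labels}(c) now gives \eqref{eq.period}.
\end{proof}

\subsection{The lower bound}

Let $K,a\ge1$, and consider a scheme with $T\le Kn$ steps that ends with at most $an$ nonzeros. By Lemma~\ref{lem.proper} we may assume that its eliminations are proper.

Put $L_0=1$, and write $b_m=n/L_m$. As long as $\log_2b_m\ge(18C_1Ka)^2$, define
\[
s_m=\Bigl\lfloor\frac{\log_2b_m}{C_1K}\Bigr\rfloor,\qquad L_{m+1}=2L_m+\Bigl\lceil\frac{6n}{s_m}\Bigr\rceil .
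\]
Then $L_{m+1}\le9n/s_m$, and so
\[
b_{m+1}\ge\frac{\log_2b_m}{18C_1K}\ge\sqrt{\log_2b_m}\ge\max(3a,\ \log_2\log_2b_m).
\]
The sequence stops, because $L_m$ at least doubles each time. Let $M$ be its last index. We have $\log^*b_{m+1}\ge\log^*b_m-2$ and $\log^*b_M\le\log^*(Ka)+O(1)$. Hence
\[
M\ge\tfrac12\bigl(\log^*n-\log^*(Ka)\bigr)-O(1).
\]
Assume that $M\ge1$. Then $n\ge10^4$, $s_m\le\log_2n\le\eps n$ for $m<M$, and $b_m\ge3a$ for $m\le M$.

By Lemma~\ref{lem.rank}(a), $\delta_{L_m}(G_0)=n^2$ and $\delta_{L_m}(G_T)\le2L_m\,an\le2n^2/3$. Let $t_m$ be the first time at which $\delta_{L_m}(G_t)<(1-\gamma)n^2$.

Fix $m<M$ and $t<t_m$. Lemma~\ref{lem.lag}, applied to the first $t$ steps, shows that $G_t$ has no $s_m$-cut. Lemma~\ref{lem.amplify} then gives $\delta_{L_{m+1}}(G_t)\ge(1-\gamma/2)n^2$. It follows that $t_{m+1}\ge t_m$, and that $\delta_{L_{m+1}}$ drops by more than $\gamma n^2/2$ during the steps $t_m,\dots,t_{m+1}$.

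An elimination lowers this potential by at most $2$, and step $t_m$ has at most $n/2$ eliminations. So the steps $t_m+1,\dots,t_{m+1}$ contain at least $\gamma n^2/4-n/2\ge\gamma n^2/5$ eliminations. These $M$ ranges of steps are disjoint. We have proved the following trade-off.

\begin{theorem}\label{th.tradeoff}
There are constants $c,C>0$ such that, for all $n$ and all $K,a\ge1$, every scheme with at most $Kn$ steps that transforms the full $n\times n$ pattern into a pattern with at most $an$ nonzeros performs at least
\[
c\,n^2\bigl(\log^*n-\log^*(Ka)-C\bigr)
\]
eliminations.
\end{theorem}

A scheme with at most $Kn$ steps has at most $Kn^2/2$ eliminations. For fixed $a$, the theorem therefore forces $K=\Omega(\log^*n)$.

For a $p\times q$ matrix, apply Lemma~\ref{lem.proper} to a full $q\times q$ submatrix. A bidiagonal pattern has fewer than $2q$ nonzeros, so $\Omega(q\log^*q)$ steps are needed when $q$ is large. In addition, a step at most halves the largest number of nonzeros in a column. So at least $\max(1,\log_2p-1)$ steps are needed, which also covers bounded $q$. Together with Theorem~\ref{th.upper}, this gives the main statement.

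\begin{theorem}\label{th.main}
For $p\ge q\ge2$, the least number of steps of a scheme that transforms the full $p\times q$ pattern into a bidiagonal pattern is $\Theta(q\log^*q+\log p)$.
\end{theorem}

\subsection{Comments}\label{sec.comments}

\paragraph{Symmetric tridiagonalization.}
Consider steps of disjoint similarity rotations. Each rotation, on a pair $(i,j)$, annihilates entries $(j,k)$ and $(k,j)$, where the index $k$ is not rotated in that step. On patterns, such a step is a row step followed by a column step. So Theorem~\ref{th.tradeoff} applies with $a=3$, and tridiagonalization by such steps also needs $\Omega(n\log^*n)$ of them.

\paragraph{Task graphs.}
In~\cite{FLRD}, time is measured on the graph of kernel dependencies. Theorem~\ref{th.upper} bounds that critical path too. For the lower bound, take a list of proper eliminations in which $e$ precedes $e'$. They \emph{conflict} if (1) they rotate a common line, (2) $e$ rotates the panel of $e'$, or (3) $e'$ rotates the panel of $e$. Eliminations that do not conflict commute.

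In cases (1) and (2), the task graph makes the factor kernel of $e'$ wait for that of $e$. The reason is that, after $e$, every nonzero tile of its two lines depends on that kernel. Suppose that an execution also waits in case (3). Grouping the eliminations by the starting times of their factor kernels then gives a scheme whose number of steps is at most proportional to the execution time. So Theorem~\ref{th.main} applies.

The task graph does not enforce (3), and the R-bidiagonalization of~\cite{FLRD} gains a lower-order term from this freedom. Even then, by (1), a list of $R$ eliminations on $n\times n$ tiles takes time $\Omega(R/n)$. Theorem~\ref{th.tradeoff} thus still gives $\Omega(n\log^*n)$ for every list that can be arranged in $Kn$ steps with $\log^*K\le\frac12\log^*n$. In particular the bound holds when the list consists of a bounded number of overlapping phases, each of which waits in all three cases. We do not prove it for arbitrary lists executed without waiting in case (3).

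\paragraph{Constants.}
The constants have not been optimized, and $\log^*n\le5$ for every matrix that can be stored. The theorems describe what elimination schemes can achieve asymptotically. They do not rank algorithms at practical sizes.

\section{Conclusion}\label{sec.conclusion}

Bidiagonalization by steps of disjoint eliminations takes $\Theta(q\log^*q+\log p)$ steps, with any order of eliminations and any amount of fill. It is therefore asymptotically harder than QR factorization in the same model. The proof also explains why band reduction must proceed in many stages. Each scale of sparsity costs $\Omega(n^2)$ eliminations, and a scheme of nearly linear depth must pay separately for $\Omega(\log^*n)$ scales.

Three questions remain. The first is whether the lower bound holds for every execution of the task graph. The second is to find the best constant in front of $n\log^*n$. The third is whether a finite, backward stable algorithm with $O(n^3)$ work can reach linear depth by using extra workspace or exact cancellations, both of which lie outside the model.

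\end{document}
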